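# Geometric Barriers for Guarding an Impermeable Oval Target Set: A Rigidity Theorem and Its Exceptional Speed Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the planar target-defense game between a pursuer and a slower evader when the pursuer may not cross the target. The target is an oval, that is, a compact convex set whose boundary is $C^2$ with positive curvature, and the pursuer wins by keeping the evader out of it. We ask for which ovals the winner is still decided by comparing arrival times. Comparing shortest-path times fails for every oval. Comparing times along a route that the pursuer selects in advance always gives a sufficient condition for him to win. We prove that this second comparison gives the true barrier if and only if the oval satisfies an identity between two of its widths, and we find all solutions of that identity. Outside a countable dense set of speed ratios, the only solutions are discs. The only rational exception is the ratio $1/2$, for which the solutions are the ovals with six-fold rotational symmetry.

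## I. Introduction

Isaacs [1] proposed to decide a target-defense game by a race: the pursuer should win when he can reach every point of the target before the evader can. Lee and Bakolas [2] carry this out for smooth compact convex targets and a slower evader, and obtain one barrier formula for all shapes. They assume that the target is *permeable*, so that the pursuer may cut across it. A building or an island does not allow this.

Several related games also have solutions that work for all convex shapes. For permeable targets, higher dimensions are treated in [3], nonconvex targets in [4], and discrete-time pursuers with positive capture radii in [5]. Shishika and Kumar [6] confine the defender to the perimeter of a convex target and solve the game by comparing a clockwise race with a counterclockwise one.

Obstacles are harder. Oyler et al. [7] construct dominance regions from shortest paths, and Huang et al. [8] show by example that the pursuer cannot always confine the evader to such a region. Yan et al. [9] give sufficient winning conditions among polygonal obstacles. In pursuit around an obstacle, two equally short paths give rise to singular motions [10], [11]. To our knowledge, it has not been asked *which shapes* of impermeable target still admit a solution by arrival times.

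The main contribution of this paper is a complete answer for ovals. There are two candidate barrier functions, according to whether the pursuer's route is selected after or before the attack point. The first is never correct (Proposition 4). For the second, let $\gamma<1$ be the speed ratio and illuminate the target by a parallel beam. We prove that the second candidate is correct exactly when, for every direction of the beam, the rays with angle of incidence at most $\arcsin\gamma$ fill the fraction $\gamma$ of the target's width (Proposition 7). This forces the target to be a disc unless $\gamma$ belongs to an explicit countable dense set, whose only rational member is $1/2$ (Propositions 8 and 9). For all other ovals, the pursuer wins from additional states by postponing his choice of side.

The two-sided race is adapted from [6]. Testing a solution where two paths tie is in the spirit of Melikyan [11]. The Fourier step follows Gutkin's work on billiards and floating bodies [12], and his equation $\tan m\delta=m\tan\delta$ reappears here.

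Section II formulates the game. Section III treats the game of kind, and Section IV draws a consequence for the attack game of degree. Section V gives examples and Section VI concludes.

## II. Problem Formulation

Let $\Omega\subset\mathbb R^2$ be an oval with the origin in its interior. Let $X$ be the closure of its complement, and let $d$ be the shortest-path distance in $X$. The players follow Lipschitz paths in $X$ with
$$\|\dot x_P\|\le v_P=1,\qquad \|\dot x_E\|\le v_E=\gamma\in(0,1).$$
Initially $x_E\notin\Omega$ and $x_P\ne x_E$. The evader wins if she reaches $\Omega$ and capture ($x_P=x_E$) has not occurred earlier. Otherwise the pursuer wins, so that endless play counts for him, as in [5].

Strategies are stepwise (cf. [13]). At the start of each step a player, knowing the past, selects a duration and a path for that step. Steps may accumulate only at a capture time. A player *wins from* a state if one such strategy wins against every path of the opponent. Two strategies determine a unique play, so at most one player wins from a given state.

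Put $n(\theta)=(\cos\theta,\sin\theta)$ and $\tau=n'$. Let $z(\theta)$ be the boundary point with outer normal $n(\theta)$. Then $z'=\rho\tau$, where $\rho>0$ is the radius of curvature. Let $s(\theta)=\int_0^\theta\rho$, let $L=s(2\pi)$ be the perimeter, and define the arclength parametrization $y$ by $y(s(\theta))=z(\theta)$.

We *lift* each position by attaching to it a real value of its polar angle, continued along the path. For $x\in X$, the solutions $\theta$ of $\langle x-z(\theta),n(\theta)\rangle\ge0$ form the $2\pi$-translates of one interval. Exactly one translate lies within $\pi/2$ of the polar angle of $x$. We call it, and its image under $s$, the *visible arc* of $x$.

**Definition 1 (Taut string).** Let $\sigma\in\mathbb R$. If $\sigma$ lies in the visible arc of $x$, the string from $x$ to $\sigma$ is the segment $[x,y(\sigma)]$. Otherwise it runs straight to the end of the visible arc on the side of $\sigma$, and then follows $y$ up to the parameter $\sigma$. Its length is $D(x,\sigma)$ and its initial unit direction is $u(x,\sigma)$.

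**Fact 1.** Where $D>0$, the vector $u$ is jointly continuous and $\nabla_xD=-u$, up to the boundary of $X$. As functions of $\sigma$, $D$ is convex with slope $\pm1$ outside the visible arc, and $D^2$ is $C^2$ with
$$\tfrac12(D^2)''=1+\rho^{-1}\sqrt{D^2-(DD')^2}.\tag{1}$$

On the visible arc this follows by differentiating $\|x-y(\sigma)\|$. Beyond it, the motion of the tangent point contributes nothing, because the string meets $\partial\Omega$ tangentially. The formulas agree at the ends of the arc.

Write $D_i=D(x_i,\cdot)$ for $i\in\{P,E\}$. The pursuer's ways around $\Omega$ are indexed by $j\in\mathbb Z$ and called *routes*. We have $d(x_P,y(\sigma))=\min_jD_P(\sigma-jL)$. His time margin on route $j$ is
$$f_j(\sigma)=D_E(\sigma)/\gamma-D_P(\sigma-jL),\qquad b_j=\min_\sigma f_j(\sigma).$$

**Definition 2 (Barrier functions).** Put
$$B_{\rm dom}=\min_\sigma\max_jf_j(\sigma),\qquad B=\max_j\min_\sigma f_j(\sigma).$$
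Either function is called *exact* if the pursuer wins from every state where it is positive and the evader wins from every state where it is negative.

The inequality $B_{\rm dom}>0$ says that the evader's shortest-path dominance region misses $\Omega$. The inequality $B>0$ says that a single route wins the race to all attack points.

All minimizers of $f_j$ lie in the evader's visible arc, and $b_j\to-\infty$ locally uniformly as $|j|\to\infty$. Hence $b_j$ and $B$ are continuous. Changing the lifts only renumbers the routes. Moreover,
$$B>0\ \text{ if }x_P=x_E\notin\Omega,\qquad B=-d(x_P,x_E)\ \text{ if }x_E\in\partial\Omega.\tag{2}$$

## III. The Game of Kind

We first show that the pursuer can hold any route that wins the race. The exactness of $B$ then depends on the states at which two routes tie.

### A. A Single Route

**Proposition 1.** *Let $x_E\notin\Omega$. A critical point $\sigma^*$ of $f_j$ with $f_j(\sigma^*)\le0$ is the unique minimizer of $f_j$.*

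*Proof.* Take $j=0$. Put $G=D_E/\gamma-f_0(\sigma^*)\ge D_E/\gamma>0$ and $Q=(G^2-D_P^2)/2$. The function $Q$ is $C^2$, has the sign of $f_0-f_0(\sigma^*)$, and satisfies $Q(\sigma^*)=Q'(\sigma^*)=0$. By (1),
$$D_E''=(1-D_E'^2)/D_E+\rho^{-1}\sqrt{1-D_E'^2},$$
and therefore
$$Q''\ge\gamma^{-2}-1+\rho^{-1}\Big[\sqrt{G^2/\gamma^2-(GG')^2}-\sqrt{D_P^2-(D_PD_P')^2}\Big].$$
Wherever $Q\ge0$ and $Q'=0$, the bracket is nonnegative, so $Q''>0$. Thus $\sigma^*$ is a strict local minimum of $Q$, and $Q$ has no positive local maximum. It follows that $Q>0$ away from $\sigma^*$. ∎

Where $b_j<0$, the minimizer $\sigma_j$ is thus unique and depends continuously on the state. (Uniqueness is immediate if $x_E\in\partial\Omega$.) Put $u_P^j=u(x_P,\sigma_j-jL)$ and $u_E^j=u(x_E,\sigma_j)$. By the envelope theorem, along any play,
$$\dot b_j=\langle u_P^j,\dot x_P\rangle-\langle u_E^j,\dot x_E\rangle/\gamma\quad\text{a.e. while }b_j<0.\tag{3}$$

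Stationarity gives $u_E^j=\gamma p\,\tau-\sqrt{1-\gamma^2p^2}\,n$, where $p=D_P'(\sigma_j-jL)$ and $\tau,n$ are taken at $y(\sigma_j)$. This formula extends $u_E^j$ continuously to $x_E\in\partial\Omega$. It also gives $\operatorname{dist}(x_E,\Omega)\ge\sqrt{1-\gamma^2}\,\|x_E-y(\sigma_j)\|$. Since the distance to $\Omega$ is convex and vanishes at $y(\sigma_j)$,
$$\langle\nabla\operatorname{dist}(x_E,\Omega),u_E^j\rangle\le-\sqrt{1-\gamma^2}.\tag{4}$$

**Proposition 2.** *For every oval, route $j$ and $\eta>0$, the pursuer can maintain $b_j\ge\min\{b_j(0),0\}-\eta$ throughout the game. He wins from every state with $B>0$.*

*Proof.* If $b_j<0$ at the start of a step, he follows the string to $\sigma_j-jL$ at full speed, stopping if it ends. Otherwise he waits.

During the time interval $[k,k+1]$ the lifted state stays in a compact set, and $u_P^j$ is uniformly continuous on the part of it where $b_j\le-\eta/4$. Also $|\dot b_j|\le2$, and the string has bounded curvature and length at least $-b_j$. With short enough steps, his velocity is therefore within $2^{-k-2}\eta$ of the current $u_P^j$ whenever $b_j\le-\eta/2$. At those times (3) gives $\dot b_j\ge-2^{-k-2}\eta$. Summing over $k\ge0$ proves the first claim.

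Now suppose $b_j>0$. We create a buffer, much as in [4]. Let $\Omega_\varepsilon$ be the oval with boundary $z+\varepsilon n$. The pursuer first leaves its interior, which takes time at most $\varepsilon$. String lengths depend continuously on $\varepsilon$, on the starting point and on the normal angle of the endpoint. Hence, for small $\varepsilon$, the evader is still outside $\Omega_\varepsilon$ and the margin of route $j$ for $\Omega_\varepsilon$ is positive.

He now applies the first claim to $\Omega_\varepsilon$ with $\eta=(1-\gamma)\varepsilon/2$. If the evader ever touches $\Omega_\varepsilon$, he is within $\eta$ of her. He then runs repeatedly to her last observed position. Each run multiplies their distance by at most $\gamma$, so capture takes time at most $\varepsilon/2$. Neither player touches $\Omega$ in that time. ∎

### B. Two Competing Routes

Put $a_i=\arcsin v_i$, so that $a_P=\pi/2$. For $x_i\notin\Omega$, write $x_i-z(\theta)=r\,n(\varphi)$ along the visible arc, with $|\theta-\varphi|\le\pi/2$. Differentiation gives
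$$r\,d\varphi/d\theta=-\rho\cos(\theta-\varphi),\qquad D_i'=\sin(\theta-\varphi).$$
So $\varphi$ decreases, and the angle of incidence $\theta-\varphi$ increases from $-\pi/2$ to $\pi/2$. Let $\varphi_i^\pm,r_i^\pm,\sigma_i^\pm$ be the values of $\varphi,r,s(\theta)$ at incidence $\pm a_i$. If $x_P=z(\theta)$ lies on the boundary, put $\varphi_P^\pm=\theta\mp\pi/2$, $r_P^\pm=0$ and $\sigma_P^\pm=s(\theta)$. Then
$$F_i^\pm:=\min_\sigma\big[D_i(\sigma)/v_i\mp\sigma\big]=r_i^\pm/v_i\mp\sigma_i^\pm,\qquad\nabla F_i^\pm=n(\varphi_i^\pm)/v_i.\tag{5}$$
The two headings $-n(\varphi_i^\pm)$ of player $i$ enclose the *opening angle*
$$\omega_i=\varphi_i^--\varphi_i^+\in(0,2a_i].$$

Define
$$\sigma_c=\tfrac12(F_P^--F_P^++L),\qquad \ell_P=\tfrac12(F_P^++F_P^-+L).$$
The arc hidden from the pursuer is longer than $|r_P^+-r_P^-|$, which means that $\sigma_P^+<\sigma_c<\sigma_P^-+L$. Thus $D_P(\sigma_c)=D_P(\sigma_c-L)=\ell_P$. By convexity of $D_P$, the point $y(\sigma_c)$ maximizes $d(x_P,\cdot)$ on $\partial\Omega$, with value $\ell_P$, and
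$$f_1(\sigma)-f_0(\sigma)\ \text{ has the sign of }\ \sigma-\sigma_c.\tag{6}$$
Also $2\ell_P$ is the perimeter of the convex hull of $\Omega\cup\{x_P\}$, so $2\ell_P\ge L$. Finally, put
$$b^+=F_E^+-F_P^+,\qquad b^-=F_E^--F_P^--L.$$

**Proposition 3.** *(i) Suppose that $B\le0$ is attained by more than one route. If $x_E\in\partial\Omega$, then $B\le-L/2$. Otherwise $b^+=b^-=B$ for a suitable lift of $x_P$.*

*(ii) Suppose that $x_E\notin\Omega$ and $b^+=b^-\le0$. Near this state, $b_0=b^+$ and $b_1=b^-$, with minimizers $\sigma_E^+$ and $\sigma_E^-$, and no other route attains $B$.*

*Proof.* (i) The sequence $b_j$ is a minimum of concave sequences. Hence two consecutive routes attain $B$, and we number them $0$ and $1$. By (6), their minimizers satisfy $\sigma_1\le\sigma_c\le\sigma_0$.

If $x_E\in\partial\Omega$, the minimizers coincide, so $B=-\ell_P\le-L/2$. Otherwise, consider the convex functions
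$$f^+=D_E/\gamma-\sigma-F_P^+,\qquad f^-=D_E/\gamma+\sigma-F_P^--L,$$
whose minima $b^\pm$ are attained only at $\sigma_E^\pm$. We have $f_0=f^+$ for $\sigma>\sigma_P^+$ and $f_1=f^-$ for $\sigma<\sigma_P^-+L$. Thus $\sigma_0$ and $\sigma_1$ are critical for $f^+$ and $f^-$, which gives the claim.

(ii) Since $f^--f^+=2(\sigma-\sigma_c)$, equality of the minima gives $\sigma_E^-\le\sigma_c\le\sigma_E^+$. So $\sigma_E^+$ is critical for $f_0$, and it is the unique minimizer by Proposition 1. At nearby states the minimizers of $f_0$ still exceed $\sigma_P^+$, whence $b_0=b^+$. Route $1$ is symmetric.

Evaluating the other $f_j$ at $\sigma_E^\pm$ gives $b_j\le b_0-L$ for $j<0$ and $b_j\le b_1-L$ for $j>1$. ∎

**Fact 2.** Let $\Phi$ be $C^1$ near a state at which $\Phi=0$ and the players occupy distinct points outside $\Omega$. Suppose that $\|\nabla_P\Phi\|>\gamma\|\nabla_E\Phi\|$ there. From all sufficiently close states, the pursuer forces $\Phi>0$ by a short run in the fixed direction $\nabla_P\Phi$, because $\dot\Phi$ then has a positive lower bound. Under the reverse inequality, the evader likewise forces $\Phi<0$.

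**Proposition 4.** *There is no oval and no $\gamma\in(0,1)$ for which $B_{\rm dom}$ is exact.*

*Proof.* Fix $x_P\notin\Omega$. Place the evader on the outer normal at $y(\sigma_c)$, at distance $\gamma(\ell_P+\varepsilon)$. Then $B_{\rm dom}=\varepsilon$.

Regard $\Phi=\|x_E-y(\sigma_c)\|/\gamma-\ell_P$ as a function of both positions. At $\varepsilon=0$ it vanishes, and so does its derivative through $\sigma_c$. By (5),
$$\|\nabla_P\Phi\|=\cos(\omega_P/2)<1=\gamma\|\nabla_E\Phi\|.$$
For small $\varepsilon>0$, the evader can therefore force $\Phi<0$ while $y(\sigma_c)$ is still visible to her. She then runs straight to that point. A pursuer who met her on the way could follow her path and reach it in time less than $\ell_P$, which is impossible. ∎

### C. Balanced Target Sets

Define
$$w_i(\varphi)=\langle z(\varphi+a_i)-z(\varphi-a_i),\tau(\varphi)\rangle=\int_{-a_i}^{a_i}\rho(\varphi+t)\cos t\,dt.$$
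Here $w_P(\varphi)$ is the width of $\Omega$ seen from the direction $n(\varphi)$, and $w_E(\varphi)$ is the width of the part seen at incidence at most $a_E$. Put $w_*=\min w_P$, and note that $w_*<L/2$.

**Definition 3.** The oval $\Omega$ is *$\gamma$-balanced* if $w_E\equiv\gamma w_P$.

To connect widths with opening angles, introduce
$$g_i^\pm(\varphi)=\langle x_i-z(\varphi\pm a_i),n(\varphi)\rangle/v_i\mp s(\varphi\pm a_i).$$
Since $\sin a_i=v_i$, differentiation gives
$$(g_i^\pm)'=\langle x_i-z(\varphi\pm a_i),\tau(\varphi)\rangle/v_i,\tag{7}$$
$$(g_i^\pm)''+g_i^\pm=\mp s(\varphi\pm a_i)-\rho(\varphi\pm a_i)\cot a_i.\tag{8}$$

**Fact 3.** These functions have the following properties.

- (a) At $\varphi_i^\pm$, we have $g_i^\pm=F_i^\pm$ and $(g_i^\pm)'=0$.
- (b) On $(\varphi_i^+,\varphi_i^-)$, we have $(g_i^+)'<0<(g_i^-)'$.
- (c) We have $g_P^-\le F_P^-$ on $[\varphi_P^+,\varphi_P^++\pi]$, and $g_P^+\le F_P^+$ on $[\varphi_P^--\pi,\varphi_P^-]$.

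Part (a) follows from (5) and (7). In (b), $x_i=z(\theta)+r\,n(\varphi)$ for some $\theta$ with $|\theta-\varphi|<a_i$, and $\langle z(\cdot),\tau(\varphi)\rangle$ strictly increases on $[\varphi-a_i,\varphi+a_i]$. For (c), note that $(g_P^-)'=-\langle x_P-z(\theta),n(\theta)\rangle$ with $\theta=\varphi-\pi/2$. This is nonpositive for $\varphi\in[\varphi_P^-,\varphi_P^++\pi]$, because $\theta$ is then visible. Together with (b) this proves the first half of (c), and the second half is symmetric.

The difference
$$A_i(\varphi):=g_i^--g_i^+=s(\varphi+a_i)+s(\varphi-a_i)-\frac1{v_i}\int_{-a_i}^{a_i}\rho(\varphi+t)\sin t\,dt$$
does not depend on $x_i$. By (7), $A_i'=w_i/v_i>0$. The function $A_i-2s$ is $2\pi$-periodic with mean zero, and $w_P$ is $\pi$-periodic. Consequently,
$$A_P(\varphi+\pi)=A_P(\varphi)+L,\qquad\Omega\text{ is }\gamma\text{-balanced}\iff A_E\equiv A_P.\tag{9}$$

**Proposition 5.** *Let $\Omega$ be $\gamma$-balanced and $x_E\notin\Omega$. If $b^+=b^-=-c$ with $0\le c\le w_*/2$, then $\omega_E\le\omega_P$.*

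*Proof.* Adding the two equations gives
$$F_E^++F_E^-=2\ell_P-2c\ge L-w_*>L/2.\tag{10}$$

We first show that $\omega_E<\pi/2$. Otherwise $2a_E\ge\pi/2$, so $\gamma\ge1/\sqrt2$. The chord $\ell=\|y(\sigma_E^+)-y(\sigma_E^-)\|$ then satisfies $r_E^++r_E^-\le\sqrt2\,\ell$, by the law of cosines. Since $\ell\le\sigma_E^+-\sigma_E^-$, equation (5) gives $F_E^++F_E^-\le\ell\le L/2$. This contradicts (10).

Put $\psi^\pm=\varphi_E^\pm-\pi$ and
$$p^\pm(\varphi)=g_P^\pm(\varphi)-F_P^\pm,\qquad e^\pm(\varphi)=g_E^\pm(\varphi+\pi)-F_E^\pm.$$
By (9) and $b^+=b^-$, we have $e^--e^+=p^--p^+$. This common function is strictly increasing. By Fact 3(a) and (b), it changes sign on both $(\varphi_P^+,\varphi_P^-)$ and $(\psi^+,\psi^-)$. Hence these two intervals overlap.

Let $H=e^+-p^+=e^--p^-$. Average these two expressions and apply (8) and the equality in (10). Discarding the negative terms that involve $a_E$ leaves
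$$H''+H<c-\tfrac12\big[s(\varphi+\tfrac{3\pi}2)-s(\varphi+\tfrac\pi2)\big]\le c-\tfrac12w_P(\varphi)\le0.$$

Suppose that $\varphi_P^+>\psi^+$. By the overlap, $\varphi_P^+\in(\psi^+,\psi^-)$, so Fact 3 gives $H(\varphi_P^+)<0$ and $H'(\varphi_P^+)<0$. For $0\le t\le\pi/2$, variation of constants yields
$$H(\varphi_P^++t)\le H(\varphi_P^+)\cos t+H'(\varphi_P^+)\sin t<0.$$
Since $\omega_E<\pi/2$, it follows that $H(\psi^-)<0$. But $H(\psi^-)=-p^-(\psi^-)\ge0$ by Fact 3(c), a contradiction.

Similarly, if $\varphi_P^-<\psi^-$, then $H(\varphi_P^-)<0<H'(\varphi_P^-)$. Integrating backward gives $H(\psi^+)<0$, whereas $H(\psi^+)=-p^+(\psi^+)\ge0$. Therefore $[\psi^+,\psi^-]\subset[\varphi_P^+,\varphi_P^-]$. ∎

**Proposition 6.** *Let $\Omega$ be $\gamma$-balanced and $B(0)<0$. Put $M=\max\{B(0),-w_*/2\}$ and let $0<\eta<-M$. The evader can reach $\Omega$ without being captured while maintaining $B\le M+\eta$.*

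*Proof.* Put $T=2\operatorname{dist}(x_E(0),\Omega)/(\gamma\sqrt{1-\gamma^2})$. Let $K$ be the compact set of lifted states that can be reached by time $T$ and satisfy $B\le M+\eta$. Choose a finite set $J$ containing every route that attains $B$ somewhere on $K$. Define
$$\Phi=\varepsilon\log\sum_{j\in J}e^{b_j/\varepsilon},\qquad\lambda_j=e^{(b_j-\Phi)/\varepsilon},\qquad\bar u_i=\sum_{j\in J}\lambda_ju_i^j.$$
The weights $\lambda_j$ sum to one. On $K$ we have $B\le\Phi\le B+\varepsilon\log|J|$, and (3) gives
$$\dot\Phi=\langle\bar u_P,\dot x_P\rangle-\langle\bar u_E,\dot x_E\rangle/\gamma.$$

We claim that $\|\bar u_P\|\le\|\bar u_E\|+o(1)$ as $\varepsilon\to0$, uniformly on $K\cap\{B\ge M\}$. If not, pass to a subsequence along which the states and weights converge. The limit weights are supported on routes that attain $B$, and they give $\|\bar u_P\|>\|\bar u_E\|$.

If only one route attains $B$, both norms equal one. Otherwise, since $M>-L/2$, Proposition 3 shows that $x_E\notin\Omega$ and that exactly two routes attain $B$, with headings $-n(\varphi_i^\pm)$. With weights $\lambda$ and $1-\lambda$,
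$$\|\bar u_i\|^2=1-2\lambda(1-\lambda)(1-\cos\omega_i).$$
Proposition 5 gives $\|\bar u_P\|\le\|\bar u_E\|$. This proves the claim.

Fix $\varepsilon$ so that $\varepsilon\log|J|\le\eta/3$ and the error in the claim is at most $\eta/(6T)$. By (4), $\|\bar u_E\|\ge\sqrt{1-\gamma^2}$ on $K$. In each step the evader runs at full speed in the direction that $\bar u_E$ has at the start of the step. For short enough steps, uniform continuity gives two bounds while the state stays in $K$:
$$\frac{d}{dt}\operatorname{dist}(x_E,\Omega)\le-\frac{\gamma\sqrt{1-\gamma^2}}2,\qquad\dot\Phi\le\frac\eta{3T}\ \text{ whenever }B\ge M.$$
By the second bound, $B$ cannot rise from $M$ above $M+2\eta/3$ by time $T$. So the state stays in $K$, and by the first bound she arrives by time $T$. Capture is excluded by (2). ∎

We can now prove the main result.

**Proposition 7.** *For an oval $\Omega$ and $\gamma\in(0,1)$, the function $B$ is exact if and only if $\Omega$ is $\gamma$-balanced. If $\Omega$ is not $\gamma$-balanced, the pursuer wins from a nonempty open set of states with $B<0$.*

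*Proof.* Sufficiency follows from Propositions 2 and 6. Suppose that $\Omega$ is not $\gamma$-balanced. Define an increasing $C^1$ map $\Theta$ by
$$A_E(\Theta(\varphi))=A_P(\varphi)+L.$$
It satisfies $\Theta(\varphi+2\pi)=\Theta(\varphi)+2\pi$.

If $\Theta'\ge1$ everywhere, then $\Theta(\varphi)=\varphi+c$ for a constant $c$. By (9),
$$A_E(\varphi)-A_P(\varphi)=A_P(\varphi+\pi-c)-A_P(\varphi).$$
The left side has mean zero and $A_P$ is strictly increasing. So $c=\pi$ and $A_E\equiv A_P$, contrary to assumption. Hence $\Theta'(\varphi_0)<1$ for some $\varphi_0$. Choose a closed interval $I$ centered at $\Theta(\varphi_0)$ on which
$$A_E'>A_P'(\varphi_0).\tag{11}$$

Next consider a distant player, $x_i=R_i\,n(\varphi)$ with $R_i\to\infty$. Then $\varphi_i^\pm=\varphi+O(1/R_i)$. By (7) and Fact 3(a),
$$R_i\sin(\varphi-\varphi_i^\pm)=\langle z(\varphi_i^\pm\pm a_i),\tau(\varphi_i^\pm)\rangle,$$
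and $(g_i^\pm)'$ is bounded between $\varphi$ and $\varphi_i^\pm$. Therefore, uniformly in $\varphi$,
$$R_i\,\omega_i=w_i(\varphi)+o(1),\qquad F_i^\pm=g_i^\pm(\varphi)+o(1).\tag{12}$$

Take $x_P=R\,n(\varphi_0)$ and $x_E=\gamma(R+h)\,n(\psi)$, with $\psi\in I$ and $|h|\le h_0$. As $R\to\infty$, (12) gives
$$b^+=h+\beta(\psi)+o(1),\qquad b^--b^+=A_E(\psi)-A_E(\Theta(\varphi_0))+o(1),$$
where $\beta$ is continuous and independent of $h$ and $R$. Fix $h_0>\max_I|\beta|$. For large $R$, the first function has opposite signs on the sides $h=\pm h_0$, and the second has opposite signs at the two ends of $I$. The Poincaré–Miranda theorem gives a common zero, that is, a state with $b^+=b^-=0$. At this state,
$$R\,\omega_P=A_P'(\varphi_0)+o(1),\qquad R\,\omega_E=A_E'(\psi)+o(1).$$
By (11), we may fix $R$ so large that $\omega_P<\omega_E$.

By Proposition 3(ii), $B=\max\{b^+,b^-\}$ near this state, and $x_P\neq x_E$ by (2). For $\Phi=(b^++b^-)/2$, equation (5) gives
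$$\|\nabla_P\Phi\|=\cos(\omega_P/2)>\cos(\omega_E/2)=\gamma\|\nabla_E\Phi\|.$$
By Fact 2, from every nearby state the pursuer forces $B\ge\Phi>0$ by running along the bisector of his two headings. He then wins by Proposition 2.

Finally, a small displacement of $x_P$ backward along that bisector makes both $b^+$ and $b^-$ negative. So the nearby states include an open set on which $B<0$. ∎

**Remark 1.** The shape enters only through the comparison of $\omega_P$ with $\omega_E$. For a permeable target there is a single route, and for a defender confined to the perimeter $\omega_P=\pi$. Thus the obstruction found here cannot occur in the games of [2] and [6].

### D. The Exceptional Speed Ratios

**Definition 4.** Let $\delta=\arccos\gamma$. An integer $m\ge2$ is *resonant* if either

- $m$ is odd and $\tan m\delta=m\tan\delta$, or
- $m$ is even, and $\sin(m\delta/2)=0$ or $\tan(m\delta/2)=m\tan\delta$.

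The ratio $\gamma$ is *exceptional* if some $m$ is resonant.

**Proposition 8.** *For an oval, $B$ is exact if and only if the Fourier coefficient $\hat\rho(m)$ vanishes for every nonresonant $m\ge2$. In particular, $B$ is always exact for discs, and it is exact for some noncircular oval if and only if $\gamma$ is exceptional.*

*Proof.* We have $\hat w_i(m)=\mu_m(a_i)\hat\rho(m)$, where, for $m\ne\pm1$,
$$\mu_m(a)=\int_{-a}^a\cos mt\cos t\,dt=\frac{2(m\sin ma\cos a-\cos ma\sin a)}{m^2-1}.$$
The modes $m=\pm1$ are absent, because $\int_0^{2\pi}\rho\tau=0$. The mode $m=0$ imposes no condition, because $\mu_0(a)=2\sin a$. For $m\ge2$, the equation $\mu_m(a_E)=\gamma\mu_m(\pi/2)$ reads
$$m\sin ma_E\cos a_E=\sin a_E\,\big(\cos ma_E-\cos\tfrac{m\pi}2\big).$$
Substitute $a_E=\pi/2-\delta$. For odd $m$ this becomes $m\cos m\delta\sin\delta=\cos\delta\sin m\delta$. For even $m$ it becomes
$$\sin\tfrac{m\delta}2\,\big(m\cos\tfrac{m\delta}2\sin\delta-\cos\delta\sin\tfrac{m\delta}2\big)=0.$$
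These are the resonance conditions, so Proposition 7 gives the first claim.

If no $m$ is resonant, $\rho$ must be constant. If $m$ is resonant, then $\rho=1+\frac12\cos m\theta$ defines a noncircular $\gamma$-balanced oval. ∎

**Proposition 9.** *The exceptional ratios are algebraic and dense in $(0,1)$. The only rational one is $1/2$. For $\gamma=1/2$, the function $B$ is exact precisely for the ovals that are invariant under a rotation by $60^\circ$.*

*Proof.* If $\delta\in\pi\mathbb Q$, then $\sin(m\delta/2)=0$ for some even $m\geq 2$. This proves density.

Put $\xi=2\gamma\in(0,2)$. The expressions $C_k=2\cos k\delta$ and $S_{k-1}=\sin k\delta/\sin\delta$ are monic integer polynomials in $\xi$, of degrees $k$ and $k-1$. Each contains only powers of one parity. Every resonance condition has the form $S_{k-1}(\xi)=0$ or
$$mC_k(\xi)-\xi S_{k-1}(\xi)=0,\qquad\text{with }m=k\text{ odd or }m=2k.\tag{13}$$
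The leading coefficient in (13) is $m-1\neq0$. Hence exceptional ratios are algebraic.

Suppose that $\xi=p/q$ in lowest terms, with $q\ge2$. It is not a root of the monic polynomial $S_{k-1}$. If it solves (13), clearing denominators shows that $q^2$ divides $m-1$. Moreover, $\tan k\delta=m\tan\delta$ gives
$$C_k(\xi)^2=\frac{4p^2}{p^2+m^2(4q^2-p^2)}.$$
The left side has reduced denominator $q^{2k}$. Thus $q^{2k}<4m^2q^2$, that is, $q^{k-1}<2m$.

If $m=k$, the divisibility gives $k\ge5$, and then $q^{k-1}\ge2^{k-1}>2m$. If $m=2k$, then $q$ is odd, so $q\ge3$ and $k\ge5$, and then $q^{k-1}\ge3^{k-1}>2m$. Both cases are impossible.

The remaining rational value is $\xi=1$, where $\delta=\pi/3$. Here $|\tan k\delta|\le\sqrt3<m\tan\delta$, so the resonant integers are exactly the multiples of $6$. By Proposition 8, $B$ is exact if and only if $\rho$ has period $\pi/3$. Since $\rho$ determines the oval up to translation, this is the stated symmetry. ∎

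## IV. The Attack Game of Degree

In the attack game of [2], the evader maximizes her distance from the pursuer on arrival and the pursuer minimizes it. We measure this distance by $d$, and set the payoff to zero if she never arrives.

**Proposition 10.** *If the oval $\Omega$ is $\gamma$-balanced and $-w_*/2\le B(0)<0$, the attack game has the value $-B(0)$.*

*Proof.* By (2), the payoff on arrival equals $-B$. For every small $\eta>0$, Proposition 2 applied to a maximizing route keeps the payoff at most $-B(0)+\eta$. Proposition 6 guarantees arrival with payoff at least $-B(0)-\eta$. ∎

## V. Examples

*The unit disc.* Put $\chi(r)=\sqrt{r^2-1}-\arccos(1/r)$, which is increasing, and let $\vartheta_i$ be the polar angle of $x_i$. Then
$$F_i^\pm=\chi(\|x_i\|/v_i)-\chi(1/v_i)\mp\vartheta_i,\qquad\sin(\omega_i/2)=v_i/\|x_i\|.$$
Two routes tie on the barrier when the players lie on opposite rays and
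$$\chi(\|x_E\|/\gamma)=\chi(\|x_P\|)+\chi(1/\gamma)+\pi.$$
This implies $\|x_E\|/\gamma>\|x_P\|$ and hence $\omega_E<\omega_P$, in agreement with Proposition 5.

*Ellipses.* The integer $2$ is never resonant. For a noncircular ellipse in principal axes, $\rho$ is even, $\pi$-periodic and strictly monotone on $[0,\pi/2]$, so $\hat\rho(2)\ne0$. Thus $B$ fails to be exact at every speed ratio, however small the eccentricity.

*Particular ratios.* For $\gamma=0.7$, the ratio used in the simulations of [2], discs are the only ovals for which $B$ is exact. The oval with $\rho=1+\frac12\cos4\theta$ has an exact $B$ at the single ratio $\gamma=\sqrt{2/3}$. For $\rho=1+\frac12\cos5\theta$, the single ratio is $\gamma=\sqrt{3/8}$.

## VI. Conclusions

We have determined the impermeable ovals for which either of the two comparisons of arrival times decides the target-defense game against a slower evader. Shortest-path dominance never does. The comparison along a preselected route does so exactly for $\gamma$-balanced ovals, and these are discs unless the speed ratio is exceptional. For balanced ovals, the same function gives the value of the attack game near the barrier. We have not treated the states with $B=0$, boundaries with corners or points of zero curvature, or the location of the true barrier for unbalanced ovals. A natural next question is whether a similar rigidity holds for convex bodies in three dimensions.
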